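# Sharp Convergence Rates for Asynchronous Model Propagation over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model propagation is a gossip algorithm in which the agents of a peer-to-peer network smooth their personal models using outdated copies of their neighbors' models. It is known to converge in expectation and almost surely, and we ask how fast. For every weighted graph, all confidence values and every neighbor selection rule, we find the exact geometric rate of the expected error. We then bound the almost sure rate from both sides. The two bounds match up to a universal constant when the edges are activated at comparable frequencies, and up to a doubly logarithmic factor in general. Finally, we construct a selection rule that depends on the weights alone, and whose rate in expectation is within a factor 14 of the best possible for all confidence values and trade-off parameters at once.

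## 1 Introduction

An agent with little data can improve its model by drawing on agents with similar objectives. Vanhaesebrouck, Bellet and Tommasi (2017) proposed to do this by *model propagation*: two random neighbors exchange their models, and each recomputes its own from the latest copies it holds. The method needs no shared clock and no step size. Their main theorem states that the expected iterates converge to the optimal models. It gives no rate.

The strongest later analysis that we know of is due to Almeida and Xavier (2018), who prove almost sure convergence. Their argument yields one contraction each time every edge has been used, by a factor set by the least confident agent. The resulting estimate of the convergence time can be too large by an arbitrary factor, and it is vacuous if one agent has zero confidence.

We prove three results about the unmodified algorithm. First, we identify the exact rate of the expected error and give a finite-time bound at that rate. Second, we give two-sided bounds on the rate along typical runs. This is a Lyapunov exponent of a random matrix product, and it can be arbitrarily faster than the rate in expectation. Third, we show that one neighbor selection rule is near-optimal whatever the agents' confidences. The guarantees extend to nonsmooth convex losses, of which only one needs to be strongly convex.

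Section 2 sets up the problem and reviews earlier work. Section 3 states the main results, and Section 4 treats general losses. Section 5 works out examples and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notations and Problem Setting

Let $G=(V,E)$ be a connected graph on $n\ge2$ agents. Its symmetric weight matrix $W$ is positive on edges and zero elsewhere, including on the diagonal. Write $\mathcal N_i$ for the neighbors of $i$ and $D_{ii}=\sum_jW_{ij}$. Agent $i$ has a solitary model $\theta_i^{sol}\in\mathbb R^p$ and a confidence $c_i\in[0,1]$. We only require that some $c_i$ be positive. Given $\mu>0$, put $s_i=\mu D_{ii}c_i$. The agents seek the minimizer $\Theta^\star=[\theta_1^\star;\dots;\theta_n^\star]$ of

$$\mathcal Q_{MP}(\Theta)=\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\frac12\sum_is_i\|\theta_i-\theta_i^{sol}\|^2 .$$

Define

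$$h_i=D_{ii}+s_i,\qquad H=\operatorname{diag}(h),\qquad A=H-W,\qquad B=H^{-1}W,\qquad \Sigma=A^{-1}.$$

Since $u^\top Au=\sum_{i<j}W_{ij}(u_i-u_j)^2+\sum_is_iu_i^2$, the matrix $A$ is positive definite. The spectral radius $\rho(B)$ is below 1, and $\Sigma=\sum_{m\ge0}B^mH^{-1}$ has positive entries.

Agent $i$ stores its model $\widetilde\Theta_i^i$ and a copy $\widetilde\Theta_i^j$ for each $j\in\mathcal N_i$, all initialized arbitrarily. At each step, a uniformly random agent $i$ selects a neighbor $j$ with probability $\pi_i^j$. Two actions follow:

- *communication:* $\widetilde\Theta_i^j\leftarrow\widetilde\Theta_j^j$ and $\widetilde\Theta_j^i\leftarrow\widetilde\Theta_i^i$;
- *update:* $\widetilde\Theta_l^l\leftarrow h_l^{-1}\big(\sum_kW_{lk}\widetilde\Theta_l^k+s_l\theta_l^{sol}\big)$ for $l\in\{i,j\}$.

This is the algorithm of Vanhaesebrouck et al., whose parameter $\alpha$ equals $1/(1+\mu)$. Edge $e=\{i,j\}$ is activated with probability $q_e=q_{ij}=(\pi_i^j+\pi_j^i)/n$. We assume $q_e>0$ for all $e$, and denote the extreme values by $q_{\min}$ and $q_{\max}$. The error after $t$ steps is

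$$\mathcal E(t)=\max_{i}\max_{j\in\mathcal N_i\cup\{i\}}\|\widetilde\Theta_i^j(t)-\theta_j^\star\| .$$

### 2.2 Related Work

Almeida and Xavier (2018) treat smooth, strongly convex losses. In our notation, they show that the maximal error shrinks by $\beta=\max_iD_{ii}/h_i$ over each period in which all edges are activated. Bellet et al. (2018) prove a linear rate for a different method, in which every update is broadcast and copies are never outdated. Accelerated methods exist when agents have synchronous rounds (Sadiev et al., 2021) or a common clock (Even et al., 2021). We do not claim that model propagation outperforms those methods.

Comparing an asynchronous iteration with a nonnegative linear one, using Perron weights, is classical (Chazan and Miranker, 1969; Bertsekas and Tsitsiklis, 1989). Rates under deterministic delay bounds appear in Feyzmahdavian and Johansson (2014), Avron et al. (2015) and Carson and Ma (2026). Linear iterations with random delays were studied by Moga and Dubois (1996). In model propagation, the delays are unbounded and are generated by the updates themselves. For consensus and push-sum, almost sure rates have been expressed through Lyapunov exponents and compared with second moments (Fagnani and Zampieri, 2008; Gerencsér and Gerencsér, 2019; Gerencsér, 2021). Boyd et al. (2006) optimize neighbor selection for averaging.

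Our proofs borrow several further ideas. The cost $\delta$ of Section 3.2 is a variant of the Green metric (Blachère and Brofferio, 2007). The union bound in Appendix C is of the kind used for greedy lattice animals (Cox et al., 1993). Our selection rule combines balanced loads (Hajek, 1990) with the square-root rule of broadcast scheduling (Ammar and Wong, 1985).

## 3 Model Propagation

### 3.1 Rate in Expectation

For $0\le\lambda<q_{\min}$, let $W_\lambda$ and $R$ be the matrices supported on the edges with entries

$$(W_\lambda)_{ij}=W_{ij}\frac{q_{ij}}{q_{ij}-\lambda},\qquad R_{ij}=\frac{W_{ij}}{q_{ij}} .$$

Define the *relaxation time* $\tau$ and the *longest mean wait* $\omega$ by

$$\tau=\max_{u\ne0}\frac{u^\top Ru}{u^\top Au},\qquad \omega=\frac1{q_{\min}} .$$

The following is proved in Appendix A.

**Proposition 1 (Rate equation).** *There is a unique $\gamma\in(0,q_{\min})$ with $\rho(H^{-1}W_\gamma)=1$. It satisfies*

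$$\max\{\tau,\omega\}\le\frac1\gamma\le\tau+\omega .$$

This number is the rate of the algorithm.

**Theorem 1 (Exact rate).**

*(a) There is a constant $C$, independent of $t$, such that for all $t\geq 0$,*

$$(1-\gamma)^t\le\sup_{\mathcal E(0)\le1}\mathbb E\,\mathcal E(t)\le C(1-\gamma)^t .$$

*Moreover, $(\mathbb E\,\mathcal E(t))^{1/t}\to1-\gamma$ for Lebesgue-almost every initial value.*

*(b) For every initial value and all $t\ge0$,*

$$\frac{\sum_is_i\,\mathbb E\|\widetilde\Theta_i^i(t)-\theta_i^\star\|}{\sum_is_i}\le(1+\gamma t)\,\mathrm e^{1-\gamma t}\,\mathcal E(0).$$

*For each agent $i$, the error $\mathbb E\|\widetilde\Theta_i^i(t)-\theta_i^\star\|$ is at most $(\Sigma_{ii}\sum_js_j)^{1/2}$ times the right-hand side.*

*Sketch of proof.* The Perron vector of $H^{-1}W_\gamma$ lifts to a positive eigenvector of the mean error dynamics, which gives (a). Its entries may be very uneven, so for (b) we replace it by a resolvent vector whose energy can be bounded. See Appendix B. ∎

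The constant $C$ depends on the instance, whereas the displayed bound in (b) depends on it only through $\gamma$.

The theorem also settles convergence in probability. Since $\mathcal E(t)\le\mathcal E(0)$, part (a) and Markov's inequality determine the worst-case number of steps needed for $\mathbb P(\mathcal E(t)>\varepsilon\,\mathcal E(0))\le\varepsilon$. As $\varepsilon\to0$, it is between $1-o(1)$ and $2+o(1)$ times $\log\varepsilon/\log(1-\gamma)$.

### 3.2 Almost Sure Rate

The expected error can be dominated by rare runs in which some edge stays silent. On a typical run, the harm done by a silent edge depends on its influence. For an agent $i$ and an edge $e=\{k,l\}$, let

$$\delta_i(e)=\log\frac{\Sigma_{ii}\,(1+W_{kl}\Sigma_{kl})}{W_{kl}\,\Sigma_{ik}\Sigma_{il}} .$$

This cost is positive. Indeed, $\exp(-\delta_i(e))$ is the probability that the killed random walk with transition matrix $B$, started at $i$, crosses from $k$ to $l$ and then gets back to $i$ (Appendix C). Define the *straggler time*

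$$\sigma=\max_{i\in V}\ \max_{\emptyset\ne F\subseteq E}\ \frac{\log(1+|F|)}{\big(\max_{e\in F}q_e\big)\big(\max_{e\in F}\delta_i(e)\big)} .$$

It can be computed in polynomial time, since it suffices to try the sets $F$ given by one threshold on $q_e$ and one on $\delta_i(e)$. Finally, let $b$ be the smallest positive entry of $B$, and set

$$K=1+\Big\lfloor\log_2\min\Big\{\frac{q_{\max}}{q_{\min}},\ \log_2\frac2b\Big\}\Big\rfloor .$$

**Theorem 2 (Almost sure rate).** *There is a deterministic $\Lambda\in(0,\infty)$ such that, for every initial value, $\limsup_t t^{-1}\log\mathcal E(t)\le-\Lambda$ almost surely. For Lebesgue-almost every initial value, $t^{-1}\log\mathcal E(t)\to-\Lambda$ almost surely. Furthermore,*

$$\max\Big\{\tau,\frac\sigma2\Big\}\ \le\ \frac1\Lambda\ \le\ \min\big\{\tau+\omega,\ \ 2\tau+200K\sigma\big\}.$$

*Sketch of proof.* The lower bounds on $1/\Lambda$ come from Jensen's inequality and a coupon collector argument. For the main upper bound, we write the error as the survival probability of a walk that runs backward through the activations. We bound the time that any path can spend waiting on slow edges in terms of its $\delta$-cost. Reversibility then shows that costly paths are unlikely. See Appendix C. ∎

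Thus $1/\Lambda$ equals $\tau+\sigma$ up to a factor $O(K)$ on every instance. For uniform selection on a regular graph, $K=1$ whatever the weights. For arbitrary graphs and selection rules, $K\le7$ as long as $b\ge2^{-64}$. As $\mu\to0$, we have $\tau\to\infty$ with $\omega$ fixed, so the theorem also gives the leading constant: $\Lambda\sim\gamma\sim1/\tau$.

### 3.3 Neighbor Selection

We now write $q_e(\pi)$ and $\gamma(\pi)$ to show the dependence on the selection rule. The rule that maximizes $\gamma(\pi)$ may depend on $\mu$ and on all the confidences, which change as data arrive. Up to a constant factor, this information is unnecessary. Minimizing over all selection rules, choose

$$\pi^0\in\arg\min_\pi\sum_{e}\frac1{q_e(\pi)},\qquad \pi^1\in\arg\min_\pi\sum_{e}\frac{W_e}{q_e(\pi^0)+q_e(\pi)},\qquad \pi^\star=\frac{\pi^0+\pi^1}2 .$$

Both problems are convex and depend only on $W$. Their optimality conditions are local: no agent can lower the terms of its own edges by changing its own probabilities.

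**Theorem 3 (Universal selection rule).** *For every $\mu>0$, all confidence values and every selection rule $\pi$,*

$$\gamma(\pi^\star)\ge\frac{\gamma(\pi)}{14}.$$

*Sketch of proof.* The rule $\pi^0$ minimizes $\omega$. The optimality conditions of $\pi^1$ control the Rayleigh quotient defining $\tau$, up to the variation of the test vector across edges. That variation is controlled by $\omega$. See Appendix D. ∎

## 4 Collaborative Learning

Consider now the objective

$$\mathcal Q(\Theta)=\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\sum_if_i(\theta_i),$$

where each $f_i-\frac{s_i}2\|\cdot\|^2$ is proper, closed and convex, and the $s_i\ge0$ are not all zero. This allows hinge losses, constraints and agents without data. Since $A$ is positive definite, there is a unique minimizer $\Theta^\star$. Following Almeida and Xavier (2018), replace the update by

$$\widetilde\Theta_l^l\leftarrow\arg\min_\theta\ f_l(\theta)+\frac12\sum_kW_{lk}\|\theta-\widetilde\Theta_l^k\|^2 .$$

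**Proposition 2 (General losses).** *Define $\gamma$ and $\Lambda$ from $(W,s,\pi)$ as before. The upper bounds on the error in Theorem 1 remain valid, and $\limsup_t t^{-1}\log\mathcal E(t)\le-\Lambda$ almost surely.*

The proof is in Appendix E. Quadratic losses attain both rates, so these are the exact worst-case rates over the class. In particular, Theorem 3 applies to the worst-case rate in expectation.

## 5 Examples

**Equal activation probabilities.** Suppose $q_e=1/|E|$ for all $e$, and write $\rho=\rho(B)$. Then $\gamma=(1-\rho)/|E|$ and $\tau=\rho|E|/(1-\rho)$, so

$$\frac{\rho\,|E|}{1-\rho}\le\frac1\Lambda\le\frac1\gamma=\frac{|E|}{1-\rho}.$$

Counted in pairwise exchanges, the synchronous iteration has time constant $|E|/\log(1/\rho)$, which lies in the same interval. Every row sum of $B$ is at least $\alpha$, so $\rho\ge\alpha$. The mean estimation experiment of Vanhaesebrouck et al. uses a complete graph, uniform selection and $\alpha=0.99$. There the three time constants agree within a factor $1/0.99$, in line with the similar performance those authors observed.

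In the same setting, the argument of Almeida and Xavier gives the time constant $|E|\big(\sum_{m\le|E|}1/m\big)/\log(1/\beta)$. With all $c_i=1$, this is at least $\alpha\log|E|$ times the true value. If a single confidence tends to zero, it diverges while the true value stays bounded.

**Strong confidence.** Fix $W$, $\pi$ and positive confidences, with $|E|\ge2$, and let $\mu\to\infty$. Then $\tau=O(1/\mu)$, and $K$ is bounded. Each $\delta_i(e)$ is of order $\log\mu$, by its interpretation as a probability. Theorem 2 shows that $\Lambda$ is of order $\log\mu$, whereas $\gamma<1/2$. Hence neither $\gamma$ nor $1/\tau$ describes typical runs, and the term $\sigma$ is needed.

**Uneven weights.** On the complete graph with $n\ge4$, give weight 1 to a Hamiltonian cycle and weight $n^{-2}$ to the other edges. Take $c_i=1$ and $\mu=1/n$. Uniform selection has $1/\gamma=(n+1)|E|$, of order $n^3$. If each agent instead reserves half of its probability for its two cycle neighbors, then $\omega\le n^2$ and the row sums of $R$ are at most $5n$. As $s_i\ge2/n$, this gives $\tau\le5n^2/2$. By Theorem 3, $1/\gamma(\pi^\star)\le49n^2$, a gain of order $n$.

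## 6 Conclusion

We have determined the rate in expectation of asynchronous model propagation, bounded its almost sure rate from both sides, and found a selection rule that is near-optimal for all confidences. Two questions remain. Our almost sure bounds leave a factor $O(K)$ when the activation probabilities span many scales, and we do not know a comparably explicit formula without this gap. We have also not analyzed the communication cost of computing $\pi^\star$, which is paid once per weighted graph.

## Appendix A. Proof of Proposition 1

Throughout the appendices, $\le$ between matrices or vectors is meant entrywise.

**Lemma 1.** *Let $W'$ be symmetric and nonnegative, with the same support as $W$, and let $a>0$.*

1. *If $W'\le W+aR$ and $a\tau<1$, then $\rho(H^{-1}W')<1$.*
2. *If $W'\ge W+aR$ and $\rho(H^{-1}W')=1$, then $H-W'$ is positive semidefinite and $a\tau\le1$.*

*Proof.* For the first claim, let $v>0$ be the Perron vector of $H^{-1}W'$ and $\rho'$ its eigenvalue. Then

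$$(1-\rho')\,v^\top Hv=v^\top(H-W')v\ge(1-a\tau)\,v^\top Av>0 .$$

For the second claim, the symmetric matrix $H^{-1/2}W'H^{-1/2}$ has spectral radius 1, so $H-W'$ is positive semidefinite. Hence $u^\top Au\ge a\,u^\top Ru$ for all $u\ge0$. The maximum defining $\tau$ is attained at such a vector, because taking absolute values cannot decrease $u^\top Ru$ or increase $u^\top Au$. ∎

*Proof of Proposition 1.* By Perron–Frobenius, $\rho(H^{-1}W_\lambda)$ is continuous and strictly increasing in $\lambda$, and it is below 1 at $\lambda=0$. It is at least $(W_\lambda)_{ij}/\sqrt{h_ih_j}$ for each edge, so it diverges as $\lambda\uparrow q_{\min}$. This gives a unique $\gamma$, with $\gamma\omega<1$. Since $q/(q-\gamma)=1+\gamma/(q-\gamma)$,

$$W+\gamma R\le W_\gamma\le W+\frac{\gamma}{1-\gamma\omega}R .$$

Lemma 1 now gives $1-\gamma\omega\le\gamma\tau\le1$. ∎

## Appendix B. Proof of Theorem 1

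**The error recursion.** Each of the $p$ coordinates of the errors follows the same scalar recursion. Its state $z$ has an entry $z_i$ for each model and an entry $z_{ij}$ for each copy. When $\{i,j\}$ is activated,

$$z_{ij}\leftarrow z_j,\quad z_{ji}\leftarrow z_i,\quad\text{and then}\quad z_l\leftarrow\sum_kB_{lk}z_{lk}\quad(l\in\{i,j\}).\tag{1}$$

Thus $z(t)=M_tz(0)$, where $M_t$ is a product of $t$ i.i.d. nonnegative matrices with row sums at most 1. Put $\bar z(t)=M_t\mathbf 1$. The triangle inequality gives

$$\|\widetilde\Theta_i^i(t)-\theta_i^\star\|\le\bar z_i(t)\,\mathcal E(0),\qquad\|\widetilde\Theta_i^j(t)-\theta_j^\star\|\le\bar z_{ij}(t)\,\mathcal E(0),\tag{2}$$

with equality when all initial errors are the same vector. Call a state *consistent* if $z_i=\sum_jB_{ij}z_{ij}$ for all $i$. Recursion (1) preserves consistency.

We also need a fact about generic initial values. For any sequence of nonzero matrices $N_t$ of fixed size, and Lebesgue-almost every $x$,

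$$\|N_tx\|_\infty\ge t^{-2}\|N_t\|_\infty\quad\text{for all large }t.\tag{3}$$

To see this, take $x$ standard Gaussian and consider a row of $N_t$ of largest $\ell_1$ norm. The inequality fails with probability $O(t^{-2})$, and the Borel–Cantelli lemma applies.

**Part (a).** Let $v>0$ satisfy $W_\gamma v=Hv$. The state $y$ given by $y_i=v_i$ and $y_{ij}=v_jq_{ij}/(q_{ij}-\gamma)$ is consistent. After one step from $y$, the mean of entry $ij$ is

$$(1-q_{ij})y_{ij}+q_{ij}v_j=(1-\gamma)y_{ij}.$$

By consistency, the same identity holds for the entries $y_i$. Hence $\mathbb E[M_t]\,y=(1-\gamma)^ty$.

Scale $y$ to have largest entry 1, and let $y_{\min}>0$ be its smallest entry. From $y\le\mathbf 1\le y/y_{\min}$ we obtain

$$(1-\gamma)^t\le\|\mathbb EM_t\|_\infty\le\mathbb E\|\bar z(t)\|_\infty\le\frac{n+2|E|}{y_{\min}}(1-\gamma)^t .$$

With (2), this proves the two-sided bound. The claim for almost every initial value follows from (3) with $N_t=\mathbb EM_t$, applied to the first coordinate of the errors.

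**Part (b).** Fix $0\le\lambda<\gamma$ and let

$$w=(H-W_\lambda)^{-1}s=\sum_{m\ge0}(H^{-1}W_\lambda)^mH^{-1}s\ \ge\ A^{-1}s=\mathbf 1 .$$

We show by induction that

$$\mathbb E\bar z_{ij}(t)\le\frac{q_{ij}}{q_{ij}-\lambda}\,w_j(1-\lambda)^t,\qquad\mathbb E\bar z_i(t)\le w_i(1-\lambda)^t.\tag{4}$$

The first inequality holds at $t=0$. At every time,

$$\bar z_i(t)=\sum_jB_{ij}\bar z_{ij}(t)+\frac{s_i}{h_i}\,\mathbf 1\{i\text{ has not yet communicated}\},$$

and the last event has probability at most $(1-\lambda)^t$. Since $Hw=W_\lambda w+s$, the first inequality of (4) at time $t$ implies the second. Together they imply the first at time $t+1$, because

$$\mathbb E\bar z_{ij}(t+1)=(1-q_{ij})\,\mathbb E\bar z_{ij}(t)+q_{ij}\,\mathbb E\bar z_j(t).$$

It remains to bound $w$. Write $\|u\|_A^2=u^\top Au$. The entries of $W_\lambda$ are convex in $\lambda$, so $W_\lambda\le(1-\lambda/\gamma)W+(\lambda/\gamma)W_\gamma$. As $w\ge0$ and $H-W_\gamma$ is positive semidefinite,

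$$(1-\lambda/\gamma)\|w\|_A^2\le w^\top(H-W_\lambda)w=s^\top w=\mathbf 1^\top Aw\le\|\mathbf 1\|_A\|w\|_A .$$

Now $\|\mathbf 1\|_A^2=\sum_js_j$, and $w_i\le\Sigma_{ii}^{1/2}\|w\|_A$ by Cauchy–Schwarz. Therefore

$$s^\top w\le\frac{\sum_js_j}{1-\lambda/\gamma},\qquad w_i\le\frac{(\Sigma_{ii}\sum_js_j)^{1/2}}{1-\lambda/\gamma}.$$

For a given $t$, choose $\lambda=\gamma^2t/(1+\gamma t)$. Then $(1-\lambda/\gamma)^{-1}=1+\gamma t$ and $(1-\lambda)^t\le\mathrm e^{1-\gamma t}$. Both claims follow from (2) and (4). ∎

## Appendix C. Proof of Theorem 2

We use the theorem of Furstenberg and Kesten (1960): for products $M_t$ of i.i.d. matrices with $\mathbb E\log^+\|M_1\|<\infty$, the sequence $t^{-1}\log\|M_t\|$ converges almost surely to $\lim_t t^{-1}\mathbb E\log\|M_t\|\in[-\infty,\infty)$.

Call this limit $-\Lambda$. The statements about $\mathcal E(t)$ follow from (2), (3) and Fubini's theorem. By Jensen's inequality and Theorem 1, $\Lambda\ge-\log(1-\gamma)\ge\gamma$. Hence $1/\Lambda\le\tau+\omega$. Three bounds remain to be proved.

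### C.1 The bound $1/\Lambda\ge\tau$

Let $W'_{ij}=W_{ij}\exp(\lambda/q_{ij})$, where $\lambda>0$ is chosen by continuity so that $\rho(H^{-1}W')=1$. Since $W'\ge W+\lambda R$, Lemma 1 gives $\lambda\le1/\tau$.

Let $v>0$ be the Perron vector of $H^{-1}W'$. Start (1) from the consistent state $z_i(0)=v_i$, $z_{ij}(0)=v_j\exp(\lambda/q_{ij})$. We claim that

$$\mathbb E\log z_{ij}(t)\ge\log v_j+\lambda/q_{ij}-\lambda t .$$

This holds at $t=0$. If it holds at time $t$, convexity of the log-sum-exp function gives

$$\mathbb E\log z_j(t)\ge\log\sum_kB_{jk}\exp\big(\mathbb E\log z_{jk}(t)\big)\ge\log v_j-\lambda t .$$

Averaging the two displays with weights $1-q_{ij}$ and $q_{ij}$ gives the claim at time $t+1$. Thus $\mathbb E\log\|M_t\|\ge-\lambda t-O(1)$, and $\Lambda\le\lambda\le1/\tau$.

From now on, $z(t)$ denotes the consistent solution of (1) with all $z_{ij}(0)=1$. Its initial entries are positive, so $\|z(t)\|_\infty$ is within a constant factor of $\|M_t\|_\infty$. Consistency gives $\max_iz_i(t)\ge b\|z(t)\|_\infty$. Therefore

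$$t^{-1}\log\max_iz_i(t)\to-\Lambda\quad\text{almost surely}.\tag{5}$$

### C.2 The killed walk

Let $X_0,\dots,X_N$ be a walk, independent of the activations, that moves from $k$ to $l$ with probability $B_{kl}$ and is killed at $k$ with probability $s_k/h_k$. Let $\psi_{il}$ be the probability that the walk from $i$ visits $l$, time zero included. Let $\varphi_i(k,l)$ be the probability that it ever steps from $k$ to $l$.

Started at $i$, the walk visits $k$ on average $\Sigma_{ik}h_k$ times, and steps from $k$ to $l$ on average $\Sigma_{ik}W_{kl}$ times. The strong Markov property gives

$$\psi_{il}=\frac{\Sigma_{il}}{\Sigma_{ll}},\qquad\varphi_i(k,l)=\frac{\Sigma_{ik}W_{kl}}{1+\Sigma_{lk}W_{kl}},\qquad\varphi_i(k,l)\,\psi_{li}=\mathrm e^{-\delta_i(\{k,l\})}.\tag{6}$$

The last product is below 1, since otherwise the walk would return to $i$ forever. A step from $k$ to $l$ is a visit to $l$, so $\varphi_i(k,l)\le\psi_{il}=\psi_{li}\Sigma_{ii}/\Sigma_{ll}$. Multiplying by $\varphi_i(k,l)$ and taking square roots yields

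$$\varphi_i(k,l)\le(\Sigma_{ii}/\Sigma_{ll})^{1/2}\,\mathrm e^{-\delta_i(\{k,l\})/2}.\tag{7}$$

### C.3 The bound $1/\Lambda\ge\sigma/2$

We have $z_{kl}(t)\ge z_l(t)$ at all times. This is true initially. As long as it holds, a step of (1) can only lower the copies and hence the models, which preserves it.

Fix a realization of $z=z(t)$. Define $Y_0=z_{X_0}$, then $Y_m=z_{X_{m-1}X_m}$ for $1\le m\le N$, and $Y_m=0$ afterwards. While the walk is alive, the conditional mean of $Y_{m+1}$ is $z_{X_m}\le Y_m$. So $(Y_m)$ is a nonnegative supermartingale, and optional stopping gives

$$z_i\ge\varphi_i(k,l)\,z_{kl},\qquad z_l\ge\psi_{li}\,z_i .$$

With (6), for any two times $t$ and $t'$,

$$z_{kl}(t')\ge z_l(t)\quad\Longrightarrow\quad z_i(t')\ge\mathrm e^{-\delta_i(\{k,l\})}z_i(t).\tag{8}$$

Fix $i$ and $F$, and put $\bar q=\max_{F}q_e$ and $\bar\delta=\max_F\delta_i(e)$. Let $t_0=0$, and let $t_{r+1}$ be the first time by which every edge of $F$ has been activated since $t_r$. If $\{k,l\}$ is the edge that completes this collection, then

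$$z_{kl}(t_{r+1}-1)=z_{kl}(t_r)\ge z_l(t_r),\qquad z_{kl}(t_{r+1})=z_l(t_{r+1}-1).$$

Two applications of (8) give $z_i(t_{r+1})\ge\mathrm e^{-2\bar\delta}z_i(t_r)$.

The increments $t_{r+1}-t_r$ are i.i.d. When $m$ edges are missing, a step collects one of them with probability at most $m\bar q$. The mean increment is thus at least $\sum_{m\le|F|}1/(m\bar q)\ge\log(1+|F|)/\bar q$. By the law of large numbers and (5),

$$\Lambda\le\frac{2\bar q\,\bar\delta}{\log(1+|F|)}.$$

Optimizing over $i$ and $F$ proves the bound.

### C.4 The bound $1/\Lambda\le2\tau+200K\sigma$

**Step 1: running the walk backward.** Let the steps of the algorithm occur at the points of an independent Poisson process of rate 1. The edges then ring as independent Poisson processes of rates $q_e$. Write $Z_i(T)$ for the value of $z_i$ at continuous time $T$. By the law of large numbers, (5) also holds for $Z$.

Fix $i$ and $T$. Reflect the rings in $[0,T]$ by $x\mapsto T-x$, and extend the reflected processes independently beyond $T$. Start the killed walk at $i$ and set $T_0=0$. Let $T_m$ be the first reflected ring of $\{X_{m-1},X_m\}$ strictly after $T_{m-1}$.

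In the algorithm, the copy $z_{kl}$ equals 1 if its edge has not rung. Otherwise it equals the value of $z_l$ just before the latest ring. Substituting this repeatedly into $z_k=\sum_lB_{kl}z_{kl}$ gives

$$Z_i(T)=\mathbb P(T_N>T\mid\text{rings}).\tag{9}$$

Conditionally on the walk, the waits $T_m-T_{m-1}$ are independent exponential variables with the rates of the edges crossed.

**Step 2: fast and slow edges.** Call $e$ *slow* if $q_e\le1/(12\sigma)$, and *fast* otherwise. Let $U$ be the total wait on fast edges. For $0<\lambda<1/(\tau+12\sigma)$,

$$\mathbb E\,\mathrm e^{\lambda U}=\sum_{m\ge0}\big[(H^{-1}W')^mH^{-1}s\big]_i<\infty.\tag{10}$$

Here $W'_e=W_eq_e/(q_e-\lambda)$ on fast edges and $W'_e=W_e$ on slow ones. Finiteness follows from Lemma 1, since $W'\le W+\lambda(1-12\sigma\lambda)^{-1}R$.

Let $\{k,l\}$ be an edge of rate $q_{\min}$. By (6), $\exp(-\delta_k(\{k,l\}))\ge B_{kl}B_{lk}\ge b^2$. Taking $F$ to be this single edge gives $1/\sigma\le2q_{\min}\log_2(1/b)$. So every slow edge satisfies

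$$q_e/q_{\min}\le\min\{q_{\max}/q_{\min},\ \log_2(2/b)\}<2^K .$$

The set $S$ of slow edges is therefore the union of the classes

$$S_r=\{e\in S:\ \bar q_r/2\le q_e<\bar q_r\},\qquad\bar q_r=2^rq_{\min},\qquad r=1,\dots,K .$$

**Step 3: counting itineraries.** For $F\subseteq E$, an *$F$-itinerary* is a finite, possibly empty, sequence $\mathbf f=(f_1,\dots,f_L)$ of oriented edges of $F$. Let $o_0=i$, and let $o_m$ be the head of $f_m$. The cost of $\mathbf f$ is

$$\Delta(\mathbf f)=\sum_{m=1}^L\delta_{o_{m-1}}(f_m).$$

Suppose all rates in $F$ are at most $\bar q$. For any agent $o$, the definition of $\sigma$ shows that the $m$-th smallest value of $\delta_o$ on $F$ is at least $\log(1+m)/(\sigma\bar q)$. Summing over the oriented edges of $F$,

$$\sum_f\mathrm e^{-3\sigma\bar q\,\delta_o(f)}\le2\sum_{m\ge1}(1+m)^{-3}<\frac12 .$$

Iterating this bound and summing over the length $L$ gives

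$$\sum_{F\text{-itineraries }\mathbf f}\mathrm e^{-3\sigma\bar q\,\Delta(\mathbf f)}\le2.\tag{11}$$

The successive crossings of $F$ by the walk form a random $F$-itinerary, whose cost we denote by $\Delta_F$. By the strong Markov property, this itinerary equals $\mathbf f$ with probability at most $\prod_m\varphi_{o_{m-1}}(f_m)$. The ratios in (7) telescope, so this product is at most $C_0\,\mathrm e^{-\Delta(\mathbf f)/2}$, where $C_0=\max_l(\Sigma_{ii}/\Sigma_{ll})^{1/2}$. Applying (11) with $\bar q=1/(12\sigma)$ gives

$$\mathbb E\,\mathrm e^{\Delta_F/4}\le2C_0\qquad\text{for every }F\subseteq S.\tag{12}$$

**Step 4: waits on slow edges.** Set $\eta=1/(8K)$. Fix a class $S_r$, and write $\bar q=\bar q_r$ and $J=\lfloor\bar qT\rfloor$. A *pattern* consists of an $S_r$-itinerary $\mathbf f$ of length $L$, together with integers

$$0\le a_1\le a'_1\le\dots\le a_L\le a'_L\le J .$$

Its size is $\ell=\sum_m(a'_m-a_m)$. It is *silent* if, for each $m$, edge $f_m$ has no ring in $(a_m/\bar q,\,a'_m/\bar q)$. These intervals are disjoint and the rates are at least $\bar q/2$. A given pattern is therefore silent with probability at most $\mathrm e^{-\ell/2}$.

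By the binomial theorem, the number of patterns with a given itinerary is

$$\binom{J+2L}{2L}\le(1+\eta)^J(1+1/\eta)^{2L}.$$

A union bound using (11) shows that, with probability at least $1-2\mathrm e^{-\eta J}$, every silent pattern satisfies

$$\ell/2\le3\sigma\bar q\,\Delta(\mathbf f)+2L\log(1+1/\eta)+2\eta J.\tag{13}$$

Let $\mathcal G_T$ be the event that this holds for all $K$ classes. It depends only on the rings, and $\mathbb P(\mathcal G_T)\to1$ as $T\to\infty$.

Now take any realization of the walk, with $L_r$ crossings of $S_r$. Let $[x_m,x'_m]$ be the waiting interval of the $m$-th such crossing, with both endpoints truncated at $T$. Put

$$a'_m=\lfloor\bar q_rx'_m\rfloor,\qquad a_m=\min\{\lceil\bar q_rx_m\rceil,\ a'_m\}.$$

This defines a silent pattern with $a'_m-a_m\ge\bar q_r(x'_m-x_m)-2$. On $\mathcal G_T$, by (13), the time spent waiting on $S_r$ before $T$ is thus at most

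$$6\sigma\Delta_{S_r}+\big(2+4\log(1+8K)\big)\frac{L_r}{\bar q_r}+\frac T{2K}.\tag{14}$$

Singletons in the definition of $\sigma$ give $1/q_e\le\sigma\delta_o(e)/\log2$ for all $o$ and $e$. Summing over the slow crossings,

$$\sum_rL_r/\bar q_r\le\sigma\Delta_S/\log2 .$$

Also, $2+4\log(1+8K)\le K(2+4\log9)\le16K\log2$.

If $T_N>T$, the waiting intervals cover $[0,T]$. Summing (14) over $r$ shows that, on $\mathcal G_T$, the event $T_N>T$ implies

$$\frac T2\le\Xi:=U+6\sigma\sum_{r=1}^K\Delta_{S_r}+16K\sigma\Delta_S.\tag{15}$$

**Step 5: conclusion.** Suppose $\mathbb E\exp(\xi_m/d_m)<\infty$ for finitely many random variables $\xi_m$ and numbers $d_m>0$. Convexity then gives $\mathbb E\exp(\sum\xi_m/\sum d_m)<\infty$, with no need for independence.

By (10) and (12), this applies to the terms of $\Xi$. We may use any scale above $\tau+12\sigma$ for $U$, the scale $24\sigma$ for each of the $K$ middle terms, and $64K\sigma$ for the last term. Hence $\mathbb E\,\mathrm e^{\Xi/d}<\infty$ for every $d>\tau+100K\sigma$. The law of $\Xi$ does not depend on $T$, so (9) and (15) give

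$$\mathbb E\big[Z_i(T)\mathbf 1_{\mathcal G_T}\big]\le\mathbb P(\Xi\ge T/2)=O\big(\mathrm e^{-T/(2d)}\big).$$

For $d'>d$, Markov's inequality and $\mathbb P(\mathcal G_T)\to1$ show that $\mathbb P\big(Z_i(T)>\mathrm e^{-T/(2d')}\big)\to0$. This holds for each $i$, so (5) gives $\Lambda\ge1/(2d')$. Letting $d$ and $d'$ decrease to $\tau+100K\sigma$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

Write $q^0,q^1,q^\star,q$ for the activation probabilities of $\pi^0,\pi^1,\pi^\star,\pi$, so that $q^\star=(q^0+q^1)/2$. Starred quantities refer to $\pi^\star$, and $R,\tau,\omega$ refer to $\pi$. Put $T=1/\gamma(\pi)$. By Proposition 1, $\tau\le T$ and $\omega\le T$. The minimizers $\pi^0$ and $\pi^1$ exist by compactness and lower semicontinuity, and $q^0>0$.

**The longest wait.** By first-order optimality, under $\pi^0$ each agent puts mass only on those of its edges where $q^0$ is smallest. Let $F$ be the set of edges with $q_e^0=q^0_{\min}$, and let $V_F$ be the set of their endpoints. The agents of $V_F$ put all their mass on $F$, and no other agent can activate an edge of $F$. Hence

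$$|F|\,q^0_{\min}=\frac{|V_F|}n\ge\sum_{e\in F}q_e\ge|F|\,q_{\min}.$$

It follows that $\omega^\star\le2\omega\le2T$.

**The relaxation time.** Put $g_e=W_e/(q_e^\star)^2$ and $\hat g_i=\max_{j\in\mathcal N_i}g_{ij}$. By first-order optimality, $(\pi^1)_i^j>0$ only if $g_{ij}=\hat g_i$.

Choose $u\ge0$ with $u^\top Au=1$ and $u^\top R^\star u=\tau^\star$. For each edge $e$, let $\underline u_e\le\overline u_e$ be the values of $u$ at its endpoints. Define

$$\Phi=\sum_e\frac{W_e}{q_e^\star}\,\overline u_e^2,\qquad\Psi=\sum_e\frac{W_e}{q_e^\star}\,\underline u_e^2 .$$

The optimality condition and $q^1\le2q^\star$ give

$$\sum_eg_eq_e\underline u_e^2\le\frac1n\sum_i\hat g_iu_i^2=\frac1n\sum_i\sum_{j\in\mathcal N_i}(\pi^1)_i^j\,g_{ij}u_i^2\le\sum_eg_eq_e^1\,\overline u_e^2\le2\Phi .$$

We also have $\sum_e(W_e/q_e)\underline u_e^2\le\frac12u^\top Ru\le T/2$. By Cauchy–Schwarz,

$$\Psi=\sum_e\Big(\sqrt{W_e/q_e}\;\underline u_e\Big)\Big(\sqrt{g_eq_e}\;\underline u_e\Big)\le\sqrt{T\Phi}.\tag{16}$$

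Since $\sum_eW_e(\overline u_e-\underline u_e)^2\le u^\top Au=1$, Minkowski's inequality gives

$$\sqrt\Phi\le\sqrt\Psi+\sqrt{\omega^\star}\le(T\Phi)^{1/4}+\sqrt{2T}.$$

Thus $x=(\Phi/T)^{1/4}$ satisfies $x^2\le x+\sqrt2$, and so $x\le1.8$. Using Cauchy–Schwarz and (16) once more,

$$\tau^\star=2\sum_e\frac{W_e}{q_e^\star}\,\underline u_e\overline u_e\le2\sqrt{\Phi\Psi}\le2x^3T\le12T .$$

By Proposition 1, $1/\gamma(\pi^\star)\le\tau^\star+\omega^\star\le14T$. ∎

## Appendix E. Proof of Proposition 2

We use the contraction estimate of Almeida and Xavier (2018), written with subgradients. The function $F_l=f_l+\frac12D_{ll}\|\cdot\|^2$ is $h_l$-strongly convex. After an update of agent $l$, optimality of $\widetilde\Theta_l^l$ and of $\Theta^\star$ gives

$$\sum_kW_{lk}\widetilde\Theta_l^k\in\partial F_l(\widetilde\Theta_l^l),\qquad\sum_kW_{lk}\theta_k^\star\in\partial F_l(\theta_l^\star).$$

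Strong monotonicity of $\partial F_l$ and Cauchy–Schwarz yield

$$\|\widetilde\Theta_l^l-\theta_l^\star\|\le\sum_kB_{lk}\|\widetilde\Theta_l^k-\theta_k^\star\| .$$

By induction on $t$, the inequalities (2) remain valid. Appendices B and C derive every upper bound on the error from (2) and from bounds on $\bar z(t)$, which depends only on $W$, $s$ and the activations. The proposition follows. ∎
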